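\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=0.9in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bee}{\mathbf{e}}
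\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\sbar}{\bar{\sigma}}

\begin{document}
\title{Stability and Accuracy of Restarted Derivative-Free Gauss-Newton Iterations at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The derivative-free least-squares solver DFO-LS handles noise by restarting, which in experiments works better than sample averaging. We ask where the iterates settle if a restart follows every Gauss-Newton step, and how accurate the models must be for them to settle at all. For $m$ linear residuals in $n\geq2$ variables with additive Gaussian noise, no model accuracy is needed if there are enough residuals. The long-run expected error is bounded uniformly in the sampling radius if and only if $m>3n/2+1$. In that case, with $p+1$ evaluations per restart, it is at most $2nF^*/(2m-3n-2)$, where $F^*=f^*+m\sigma^2/(p+1)$, $f^*$ is the optimal value and $\sigma$ is the noise level. The bound holds for every full-rank Jacobian and every radius. It is tight within a factor 2 for each problem, and this factor cannot be reduced. For nonlinear residuals, we show that as the radius shrinks, the stationary distribution tends to the one with density proportional to $(f+m\sigma^2/(p+1))^{-(m-n)}$, which favours global minimizers. Both results extend to damped steps. The proofs rest on entrywise bounds for the second moments of the pseudoinverse of a Gaussian matrix with arbitrary mean.
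\end{abstract}

\section{Introduction}

Model-based methods for derivative-free optimization (DFO) replace derivatives by those of a model fitted to nearby function values. When the values are noisy and the points are close together, the model derivatives consist mostly of noise. The usual remedy is to take enough samples to make the model accurate again.

The least-squares solver DFO-LS of Cartis, Fiala, Marteau and Roberts \cite{CFMR} has a different default. It fits a linear model to each residual and takes Gauss-Newton steps, as in \cite{CR}. When progress stalls, it resets the radius, evaluates new points and continues. The experiments in \cite{CFMR} show that these restarts outperform sample averaging, that the best variant is one which may continue from a worse point, and that restarts can escape local minima; see also \cite{CRS}. The convergence theory in \cite{CFMR} is for noiseless problems without restarts.

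Repeated restarts turn the iterates into a Markov chain. In this paper, we study the simplest such chain, in which each restart builds a new model and takes one Gauss-Newton step. We ask when it is stable and where it settles, with two regimes in mind:
\begin{description}
\item[\normalfont\textit{Signal-dominated:}] the radius is large enough for the model Jacobian to be close to the true one; and,
\item[\normalfont\textit{Noise-dominated:}] the radius is so small that the model Jacobian is nearly pure noise.
\end{description}
An ill-conditioned problem is typically in both regimes at once, in different directions. We therefore look for results which do not depend on the singular values of the Jacobian.

\paragraph{Contributions}
Suppose there are $m$ residuals and $n$ variables, each residual carries independent Gaussian noise of variance $\sigma^2$, and each restart uses $p+1$ evaluations. Write $f$ for the objective and $f^*$ for its minimum. For undamped steps, our results are the following.
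\begin{description}
\item[\normalfont\textit{A Sharp Stability Threshold:}] For every full-rank linear problem with $n\geq2$, the long-run expected error is bounded uniformly in the radius if and only if $m>3n/2+1$. If $m<3n/2+1$, the expected error grows exponentially for all small radii.
\item[\normalfont\textit{Accuracy Independent of Radius and Conditioning:}] Above the threshold, the supremum over radii of $\lim_k\E f(\bx_k)-f^*$ lies between $\Err_0$ and $2\Err_0$, where
\[ \Err_0=\frac{n}{2m-3n-2}\left(f^*+\frac{m\sigma^2}{p+1}\right). \]
The upper bound comes with an explicit linear rate. For zero-residual problems with $m\geq3n+2$, a chain with no averaging has a long-run error smaller than the noise in the objective by a factor of at least $\sqrt{2m}$.
\item[\normalfont\textit{An Explicit Stationary Distribution:}] For nonlinear residuals satisfying a growth condition, the stationary distribution converges in the noise-dominated limit to the one with density proportional to $(f+m\sigma^2/(p+1))^{-(m-n)}$.
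\end{description}
If $m\geq n+3$ and steps are multiplied by $\alpha\in(0,1]$, the threshold becomes $\alpha<2(m-n-1)/n$. A safe step length can thus be chosen from the problem dimensions alone.

\paragraph{Comparisons to Related Work}
The analyses of stochastic trust-region methods by Chen, Menickelly and Scheinberg \cite{CMS}, and of stochastic Levenberg-Marquardt methods by Bergou et al.~\cite{BDKR}, require models which are accurate with a fixed probability. Cao, Berahas and Scheinberg \cite{CBS} allow irreducible noise, and reach a neighbourhood of stationarity whose size grows with the errors in the function and gradient estimates. Our error bound for linear residuals stays fixed while the error in the model gradient tends to infinity. We know of no earlier bound of this kind for a Gauss-Newton method, and no earlier appearance of the threshold $3n/2+1$.

Stochastic approximation methods converge exactly by using decreasing step lengths. Their Newton and Gauss-Newton versions, such as those of Ruppert \cite{Ruppert} and of Pfeiffer and Sato \cite{PS}, accumulate Jacobian estimates across iterations. The latter paper also relates stability to the existence of moments of the inverted matrix. Here second moments exist as soon as $m\geq n+2$, so the threshold has a different cause. Our reduction to a recursion for second moments is standard for least-mean-squares filters \cite{FW}, where the stability condition depends on the spectrum.

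The work closest to our nonlinear result is by Jia and Ouyang \cite{JO}, who obtain diffusion limits and Gibbs distributions for zeroth-order gradient descent by tuning the step length against the radius. Power-law stationary densities are known for diffusions whose variance is proportional to the objective \cite{Mori}. We show that a Gauss-Newton step produces such a diffusion with no tuning, and that the dimensions determine its exponent.

A single step has the form of a two-stage least-squares estimator, whose moments have long been studied \cite{Kinal}. The mean of an inverse noncentral Wishart matrix is treated in \cite{HK}. Our bounds combine Stein's lemma \cite{Stein} with the stochastic monotonicity of noncentral Wishart eigenvalues, which was conjectured by Perlman and Olkin \cite{PO} and proved recently in \cite{Mono}.

\paragraph{Scope}
The chain is an idealization of DFO-LS. It keeps the regression models, the Gauss-Newton step and the additive Gaussian noise model of \cite{CFMR}. It has no trust-region constraint or acceptance test, and it uses centred, isotropic sample sets. In particular, our instability result is not a claim about the software.

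\paragraph{Paper Structure}
Section~\ref{sec_frame} defines the iteration and states the moment bounds. Sections~\ref{sec_lin} and~\ref{sec_nonlin} treat linear and nonlinear residuals, and Section~\ref{sec_conc} concludes. The moment bounds are proved in Appendix~\ref{sec_app}.

\section{Algorithmic Framework}\label{sec_frame}

We consider
\begin{equation}
\min_{\bx\in\R^n} f(\bx):=\|\br(\bx)\|^2, \qquad \br:\R^n\to\R^m,\quad m\geq n,
\end{equation}
where $\|\cdot\|$ is the 2-norm. An evaluation at $\by$ returns $\br(\by)+\sigma\beps$, with $\sigma>0$ and a new, independent $\beps\sim N(\mathbf{0},I_m)$. The pseudoinverse of $A$ is written $A^\dagger$, and throughout
\begin{equation}
d:=m-n-1.
\end{equation}

\subsection{The Restarted Iteration}

\begin{definition}[Balanced set]
A list $\bu_0,\ldots,\bu_p\in\R^n$ is balanced if $\sum_t\bu_t=\mathbf{0}$ and $\sum_t\bu_t\bu_t^\top=\gamma I_n$ for some $\gamma>0$.
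\end{definition}

The set $\{\mathbf{0},\pm\bee_1,\ldots,\pm\bee_n\}$ is balanced with $\gamma=2$. After a random rotation, it is the initial set of DFO-LS for $p=2n$ \cite[Appendix B]{CFMR}. A centred regular simplex is balanced with $p=n$. Repeating every point $N$ times preserves balance, so sample averaging is also covered.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Require Point $\bx_0\in\R^n$, radius $\Delta>0$, balanced set $\bu_0,\ldots,\bu_p$, step length $\alpha\in(0,1]$.
\For{$k=0,1,2,\ldots$}
\State Draw an orthogonal matrix $Q_k$ independently from a fixed distribution ($Q_k=I$ is allowed).
\State Obtain noisy residuals $\widetilde{\br}_t$ at the points $\by_t=\bx_k+\Delta Q_k\bu_t$, for $t=0,\ldots,p$.
\State Find $\br_k$ and $J_k$ minimizing $\sum_t\|\br_k+J_k(\by_t-\bx_k)-\widetilde{\br}_t\|^2$.
\State Set $\bx_{k+1}=\bx_k-\alpha J_k^\dagger\br_k$.
\EndFor
\end{algorithmic}
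\caption{Derivative-free Gauss-Newton with a restart after every step.}
\label{alg}
\end{algorithm}

For a balanced set, the regression problem has the solution
\[ \br_k=\frac{1}{p+1}\sum_t\widetilde{\br}_t, \qquad J_k=\frac{1}{\gamma\Delta}\sum_t\widetilde{\br}_t(Q_k\bu_t)^\top. \]
Let $\bar{\br}_k$ and $\bar J_k$ be the same expressions without noise. Then
\begin{equation}\label{eq_model}
\br_k=\bar{\br}_k+\sbar\bxi_k,\qquad J_k=\bar J_k+\omega^{-1}G_k,\qquad\text{where}\quad \sbar^2:=\frac{\sigma^2}{p+1},\quad \omega:=\frac{\Delta\sqrt{\gamma}}{\sigma}.
\end{equation}
By balance, the entries of $\bxi_k\in\R^m$ and $G_k\in\R^{m\times n}$ are independent standard Gaussians, independent of $Q_k$ and the past. The step is therefore
\begin{equation}\label{eq_step}
\bx_{k+1}-\bx_k=-\alpha\omega\,(\omega\bar J_k+G_k)^\dagger(\bar{\br}_k+\sbar\bxi_k).
\end{equation}
We write $F(\bx):=f(\bx)+m\sbar^2$ and $F^*:=f^*+m\sbar^2$.

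\subsection{Moments of the Pseudoinverse}

Let $Y:=(D+G)^\dagger$, where $D\in\R^{m\times n}$ is fixed and $G$ has independent standard Gaussian entries. The first lemma is elementary.

\begin{lemma}\label{lem_basic}
If $d\leq0$, every row of $Y$ has infinite second moment. If $d\geq1$ and $0<s<d+2$, then $\E\|Y\|^s$ is bounded uniformly in $D$. If $d\geq1$ and $D\to0$, then
\begin{equation}\label{eq_small}
\E Y=\frac{D^\top}{m}+o(\|D\|)\qquad\text{and}\qquad \E[Y_{ij}Y_{kl}]\to\frac{\delta_{ik}\delta_{jl}}{md}.
\end{equation}
\end{lemma}

Now let $D$ be diagonal, with $D_{ii}=\mu_i>0$. For $i\leq n$ and $j\leq m$, define
\begin{equation}
h_i:=\mu_i^2,\qquad a_i:=\mu_i\,\E Y_{ii},\qquad b_i:=a_i/h_i,\qquad q_{ij}:=\E Y_{ij}^2,
\end{equation}
and set $\mu_j=h_j=a_j=0$ for $j>n$. Changing the sign of row $j$ of $D+G$, and also of column $j$ if $j\leq n$, preserves its distribution. Hence
\begin{equation}\label{eq_sign}
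\E Y_{ij}=0\quad(j\neq i),\qquad \E[Y_{ij}Y_{il}]=0\quad(j\neq l).
\end{equation}
The number $a_i$ is the fraction of the exact Gauss-Newton step that is taken, on average, in direction $i$. The next lemma bounds all the $q_{ij}$ in terms of these fractions, and is the main technical result of the paper.

\begin{lemma}\label{lem_key}
Suppose $d\geq2$, and let
\begin{equation}
c:=\frac{d+2}{d+4},\qquad C:=1+\frac{4(n-1)}{(d+2)(d+5)}.
\end{equation}
Then for all $\mu_1,\ldots,\mu_n>0$ and all $i\leq n$:
\begin{enumerate}
\item[(a)] $h_i/(h_i+m)\leq a_i\leq h_i/(d+2)$, $\;a_i<1$, and $\sum_{j=1}^m q_{ij}\leq mb_i/d$;
\item[(b)] $q_{ii}=(b_i/d)\,(1+(d-1)\eta_i)$ for some $\eta_i$ with $0\leq\eta_i\leq\min(1,Ca_i)$; and,
\item[(c)] $q_{ij}\leq(b_i/d)\,(1-ca_j)$ for all $j\leq m$ with $j\neq i$.
\end{enumerate}
\end{lemma}

\section{Linear Residuals}\label{sec_lin}

In this section, $\br(\bx)=J(\bx-\bx^*)+\br^*$, where $J$ has full column rank and $J^\top\br^*=\mathbf{0}$. Thus $f^*=\|\br^*\|^2$, $\bar{\br}_k=\br(\bx_k)$ and $\bar J_k=J$. We measure accuracy by
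\begin{equation}
\Err(\Delta):=\limsup_{k\to\infty}\E f(\bx_k)-f^*,\qquad\text{and set}\qquad \Err_0:=\frac{\alpha nF^*}{2d-\alpha n}\quad\text{if }\alpha n<2d.
\end{equation}

After orthogonal changes of coordinates, $D:=\omega J$ is diagonal with positive entries $\mu_i$. By \eqref{eq_step}, the residual $\bz_k:=\br(\bx_k)$ satisfies
\begin{equation}\label{eq_z}
\bz_{k+1}=\bz_k-\alpha D(D+G_k)^\dagger(\bz_k+\sbar\bxi_k).
\end{equation}
Let $v_{k,j}:=\E z_{k,j}^2$. The last $m-n$ coordinates of $\bz_k$ never change, and we have $\sum_{j>n}v_{k,j}=f^*$ and $\sum_{j\leq n}v_{k,j}=\E f(\bx_k)-f^*$. When $d\geq1$, squaring \eqref{eq_z} and using \eqref{eq_sign} gives, for $i\leq n$,
\begin{equation}\label{eq_rec}
v_{k+1,i}=(1-2\alpha a_i+\alpha^2h_iq_{ii})\,v_{k,i}+\alpha^2h_i\sum_{j\leq m,\;j\neq i}q_{ij}v_{k,j}+\alpha^2h_i\sbar^2\sum_{j\leq m}q_{ij}.
\end{equation}
The first coefficient equals $\E(1-\alpha\mu_iY_{ii})^2$, so it is nonnegative.

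\subsection{A Uniform Error Bound}

\begin{theorem}\label{thm_upper}
Suppose $d\geq2$ and $\alpha n<2d$. Then for every $J$ of full column rank, and all $\Delta$, $\sigma$, $\bx_0$ and $k$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq_main}
\E f(\bx_k)-f^*\leq\frac{2}{2-\alpha}\Big[\Err_0+n(1-\kappa)^k\,(f(\bx_0)-f^*)\Big].
\end{equation}
Here, with $s_{\min}$ the smallest singular value of $J$,
\begin{equation}
\kappa:=\alpha(2-\alpha)\left(1-\frac{\alpha n}{2d}\right)\frac{h}{h+m},\qquad h:=\frac{\gamma\Delta^2s_{\min}^2}{\sigma^2}.
\end{equation}
\end{theorem}

\begin{proof}
With $\eta_i$ from Lemma~\ref{lem_key}(b), define the weights
\[ \beta_i:=1-\frac{\alpha(d-1)}{2d-\alpha}\,\eta_i. \]
Since $0\leq\eta_i\leq1$, we have $1-\alpha/2\leq\beta_i\leq1$. The first coefficient in \eqref{eq_rec} is
\begin{equation}\label{eq_coef}
1-2\alpha a_i+\alpha^2h_iq_{ii}=1-\frac{\alpha a_i}{d}(2d-\alpha)\beta_i\geq0.
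\end{equation}

We next show that the same weights bound the other coefficients. Since $\alpha\leq1$ and $\alpha(n-1)<2d-\alpha$,
\[ \frac{\alpha(d-1)}{2d-\alpha}\,C\leq\frac{d-1}{2d-1}+\frac{4(d-1)}{(d+2)(d+5)}\leq\frac{d-1}{2d-1}+\frac14\leq c. \]
The middle inequality is $d^2-9d+26\geq0$. The last reads $7/12\leq2/3$ for $d=2$ and $13/20\leq5/7$ for $d=3$, and it follows from $c\geq3/4$ for $d\geq4$. As $\eta_j\leq Ca_j$, we get $\beta_j\geq1-ca_j$. So Lemma~\ref{lem_key}(c) gives $q_{ij}\leq b_i\beta_j/d$ for $j\leq n$ with $j\neq i$, and $q_{ij}\leq b_i/d$ for $j>n$. Using also Lemma~\ref{lem_key}(a) in \eqref{eq_rec},
\begin{equation}\label{eq_rec2}
v_{k+1,i}\leq\Big(1-\frac{\alpha a_i}{d}(2d-\alpha)\beta_i\Big)v_{k,i}+\frac{\alpha^2a_i}{d}\Big(\sum_{j\leq n,\;j\neq i}\beta_jv_{k,j}+F^*\Big).
\end{equation}

Let $U_k:=\max_{j\leq n}\beta_jv_{k,j}$ and $U^*:=\Err_0/n$. Multiplying \eqref{eq_rec2} by $\beta_i$ gives
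\[ \beta_iv_{k+1,i}\leq U_k-\frac{\alpha a_i\beta_i}{d}\big[(2d-\alpha n)U_k-\alpha F^*\big]=U^*+(1-\kappa_i)(U_k-U^*), \]
where $\kappa_i:=\alpha a_i\beta_i(2d-\alpha n)/d$. We have $\kappa_i\leq1$ by \eqref{eq_coef}. We also have $\kappa_i\geq\kappa$ by Lemma~\ref{lem_key}(a), because $h=\min_ih_i$. By induction, $U_k\leq U^*+(1-\kappa)^kU_0$. Finally, $U_0\leq f(\bx_0)-f^*$ and $\sum_{i\leq n}v_{k,i}\leq nU_k/(1-\alpha/2)$.
\end{proof}

\subsection{Sharpness of the Bound}

\begin{theorem}\label{thm_lower}
Suppose $d\geq1$, and fix the problem, $\sigma$, $\bx_0$ and the balanced set.
\begin{enumerate}
\item[(a)] If $\alpha n<2d$, then $\Err(\Delta)\to\Err_0$ as $\Delta\to0$.
\item[(b)] If $\alpha n=2d$, then $\Err(\Delta)\to\infty$ as $\Delta\to0$.
\item[(c)] If $\alpha n>2d$, then $\E f(\bx_k)$ grows exponentially in $k$ for every sufficiently small $\Delta$.
\end{enumerate}
\end{theorem}

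\begin{proof}
Let $S_k:=\sum_{i\leq n}v_{k,i}$ and $T_k:=\sum_{i\leq n}v_{k,i}/h_i$. For fixed $\Delta$, each is at most a constant multiple of the other. As $\Delta\to0$, we have $b_i\to1/m$ and $q_{ij}\to1/(md)$ by \eqref{eq_small}. Dividing \eqref{eq_rec} by $h_i$ and summing gives
\begin{equation}\label{eq_T}
T_{k+1}-T_k=\frac{\alpha}{md}\Big[(\alpha n-2d+o(1))\,S_k+\alpha nF^*+o(1)\Big],
\end{equation}
where the $o(1)$ terms tend to zero with $\Delta$, uniformly in $k$. Since $F^*>0$, this proves (c).

The recursion \eqref{eq_rec} has the form $\bv_{k+1}=M\bv_k+\bg$ on $\R^n$, where $M$ has nonnegative entries and $\bg$ has positive entries. If $S_k$ is bounded, then $\sum_kM^k\bg$ converges. Hence $M^k\to0$ and $\bv_k$ converges. Letting $k\to\infty$ in \eqref{eq_T}, we find that whenever $\Err(\Delta)$ is finite,
\[ (2d-\alpha n+o(1))\,\Err(\Delta)=\alpha nF^*+o(1). \]
This proves (b). It also proves (a), since in that case \eqref{eq_T} shows that $T_k$ is bounded for small $\Delta$.
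\end{proof}

\begin{corollary}\label{cor_thresh}
Let $\alpha=1$ and $m\geq n\geq2$. For every $J$ of full column rank, $\sup_{\Delta>0}\Err(\Delta)$ is finite if and only if $m>3n/2+1$. In that case,
\begin{equation}
\frac{nF^*}{2m-3n-2}\;\leq\;\sup_{\Delta>0}\Err(\Delta)\;\leq\;\frac{2nF^*}{2m-3n-2}.
\end{equation}
\end{corollary}

\begin{proof}
The condition is $2d>n$, which forces $d\geq2$. Theorems~\ref{thm_upper} and~\ref{thm_lower} therefore cover all cases with $d\geq1$. If $d\leq0$, the term in $\bxi_k$ in \eqref{eq_z} makes $\E f(\bx_{k+1})$ infinite, by Lemma~\ref{lem_basic}.
\end{proof}

\begin{remark}
The factor $2/(2-\alpha)$ in \eqref{eq_main} cannot be replaced by a smaller one that is independent of the dimensions. The first coefficient in \eqref{eq_rec} is at least $(1-\alpha a_i)^2\geq(1-\alpha)^2$. Row $i$ of $Y$ has inner product 1 with column $i$ of $D+G$, so $\sum_jq_{ij}\geq1/(h_i+m)$ by the Cauchy-Schwarz inequality. Hence $\liminf_{\Delta\to\infty}\Err(\Delta)\geq\alpha n\sbar^2/(2-\alpha)$. When $f^*=0$, the ratio of this quantity to $\Err_0$ is $(2d-\alpha n)/((2-\alpha)m)$, which tends to $2/(2-\alpha)$ as $m\to\infty$.
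\end{remark}

\subsection{Comparison of Restarts and Sample Averaging}

Take $\alpha=1$, $m\geq3n+2$ and the set $\{\mathbf{0},\pm\bee_1,\ldots,\pm\bee_n\}$, with $N$ samples at each point. Then Theorem~\ref{thm_upper} gives
\begin{equation}\label{eq_simple}
\Err(\Delta)\leq\frac{2n}{m}f^*+\frac{\sigma^2}{N}\qquad\text{for all }\Delta>0.
\end{equation}

\paragraph{Accuracy}
The noisy objective at $\bx^*$ has standard deviation $(4\sigma^2f^*+2m\sigma^4)^{1/2}$. In \cite[Section 4.1]{CFMR}, this quantity sets the highest accuracy that a solver is expected to reach. For $f^*=0$, the bound \eqref{eq_simple} is smaller by the factor $\sqrt{2m}$ already at $N=1$. The chain can therefore resolve differences in $f$ which a comparison of two noisy objective values would not detect.

\paragraph{Cost}
The transient term in \eqref{eq_main} decays at least as fast as $e^{-\kappa k}$. In units of evaluations, its time scale is
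\[ \frac{p+1}{\kappa}\leq\frac43\,(2n+1)\left(N+\frac{m\sigma^2}{2\Delta^2s_{\min}^2}\right). \]
The term due to noise does not depend on $N$. In this bound, averaging lowers the final error, but it only adds to the cost of the early phase. This agrees with the tradeoff observed in \cite[Section 5.2]{CFMR}.

\paragraph{Resetting the Radius}
Suppose instead that iteration $k$ uses a predetermined radius $\Delta_k$ and $N_k$ samples. By \eqref{eq_sign} and \eqref{eq_z}, it multiplies $\E z_{k,i}$ by $1-a_i$, where $h_i$ is now proportional to $N_k\Delta_k^2$. For $\bx_0\neq\bx^*$, Lemma~\ref{lem_key}(a) then shows that
\[ \E\bx_k\to\bx^*\qquad\text{if and only if}\qquad\sum_kN_k\Delta_k^2=\infty. \]
Geometrically shrinking radii fail this test, even with $N_k=\lceil\Delta_k^{-1}\rceil$. Any schedule which returns to $\Delta_0$ infinitely often passes it with $N_k=1$.

\section{Nonlinear Residuals}\label{sec_nonlin}

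For nonlinear residuals, we identify the whole stationary distribution in the noise-dominated limit $\Delta\to0$. The noise level, the step length and the balanced set are fixed.

\begin{assumption}\label{ass}
We have $\alpha n<2d$. The function $\br$ is $C^1$, and its Jacobian $J(\bx)$ is bounded and Lipschitz continuous on $\R^n$. There are constants $c_0,C_0>0$ such that
\begin{equation}\label{eq_diss}
\bx^\top\nabla f(\bx)-\frac{\alpha n}{d}f(\bx)\geq c_0\|\bx\|^2-C_0\qquad\text{for all }\bx\in\R^n.
\end{equation}
\end{assumption}

Given $\alpha n<2d$, condition \eqref{eq_diss} holds whenever $J(\bx)$ tends to a matrix of full column rank as $\|\bx\|\to\infty$. It places no restriction on the local minima of $f$ in a bounded region.

\begin{theorem}\label{thm_nonlin}
Suppose Assumption~\ref{ass} holds. For every sufficiently small $\Delta$, Algorithm~\ref{alg} has a unique stationary distribution $\pi_\Delta$, and the law of $\bx_k$ converges to it from every $\bx_0$. As $\Delta\to0$, $\pi_\Delta$ converges weakly to the distribution $\pi$ with density
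\begin{equation}\label{eq_pi}
\pi(\bx)\propto\left(f(\bx)+\frac{m\sigma^2}{p+1}\right)^{-\nu},\qquad\nu:=1+\frac{d}{\alpha}.
\end{equation}
In particular, $\nu=m-n$ when $\alpha=1$.
\end{theorem}

\begin{proof}
Let $\bs$ be the step \eqref{eq_step} from $\bx_k=\bx$, and write $\rho:=1+\|\bx\|$. By balance and Lipschitz continuity, $\bar{\br}_k=\br(\bx)+\bigO(\Delta^2)$ and $\bar J_k=J(\bx)+\bigO(\Delta)$, uniformly in $\bx$ and $Q_k$. Also $\|\br(\bx)\|=\bigO(\rho)$ and $\nabla f=2J^\top\br$. Since $d\geq1$, Lemma~\ref{lem_basic} with $D=\omega\bar J_k$ gives
\begin{equation}\label{eq_onestep}
\E\bs=-\omega^2\Big[\frac{\alpha}{2m}\nabla f+o(1)\rho\Big],\quad
\E\bs\bs^\top=\omega^2\Big[\frac{\alpha^2F}{md}I+o(1)\rho^2\Big],\quad
\E\|\bs\|^{5/2}=\bigO\big((\omega\rho)^{5/2}\big),
\end{equation}
uniformly in $\bx$ as $\Delta\to0$. By \eqref{eq_diss}, there are $c_1,C_1>0$ such that, for all small $\Delta$,
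\[ \E\|\bx+\bs\|^2-\|\bx\|^2=-\frac{\alpha\omega^2}{m}\Big[\bx^\top\nabla f-\frac{\alpha n}{d}F+o(1)\rho^2\Big]\leq\omega^2\,(C_1-c_1\|\bx\|^2). \]
Hence $\limsup_k\E\|\bx_k\|^2\leq C_1/c_1$.

By \eqref{eq_model}, the law of $\bx+\bs$ is continuous in $\bx$ in total variation. It is equivalent to Lebesgue measure, since $\bs$ is a nondegenerate Gaussian vector given $Q_k$ and $G_k$. The Krylov-Bogoliubov theorem gives a stationary distribution $\pi_\Delta$. Doob's theorem, which applies when all transition laws are equivalent, gives uniqueness and convergence \cite[Chapters 3 and 4]{DZ}. The second moment of $\pi_\Delta$ is at most $C_1/c_1$, so the family $\{\pi_\Delta\}$ is tight.

For $\psi\in C_c^\infty(\R^n)$, define
\begin{equation}\label{eq_gen}
\Gen\psi:=\frac{\alpha^2F}{2md}\operatorname{tr}\nabla^2\psi-\frac{\alpha}{2m}\nabla F^\top\nabla\psi=\frac{\alpha^2}{2md}\,F^{\nu}\operatorname{div}\big(F^{1-\nu}\nabla\psi\big).
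\end{equation}
We claim that $\omega^{-2}(\E\psi(\bx+\bs)-\psi(\bx))\to\Gen\psi(\bx)$ uniformly in $\bx$. Let $\psi$ vanish outside the ball of radius $R\geq1$. For $\|\bx\|\leq2R$, use \eqref{eq_onestep} and a second-order Taylor expansion, whose remainder is $\bigO(\|\bs\|^{5/2})$. For $\|\bx\|>2R$, both $\psi(\bx)$ and $\Gen\psi(\bx)$ vanish, and
\[ |\E\psi(\bx+\bs)|\leq\|\psi\|_\infty\,\mathbb{P}(\|\bs\|>\|\bx\|/2)=\bigO(\omega^{5/2}). \]
This proves the claim. Integrating against $\pi_\Delta$, we see that every weak limit point $\pi'$ satisfies $\int\Gen\psi\,\mathrm{d}\pi'=0$ for all $\psi\in C_c^\infty$.

Integrating \eqref{eq_diss} along rays shows that $F$ grows at least quadratically. As $2\nu>n$, the density \eqref{eq_pi} is integrable, and \eqref{eq_gen} gives $\int\Gen\psi\,\mathrm{d}\pi=0$. Now $\Gen$ is the generator of
\begin{equation}\label{eq_sde}
\mathrm{d}X_t=-\frac{\alpha}{2m}\nabla f(X_t)\,\mathrm{d}t+\alpha\sqrt{\frac{F(X_t)}{md}}\,\mathrm{d}W_t.
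\end{equation}
Its coefficients are locally Lipschitz with linear growth, so its martingale problem is well-posed. For such a diffusion, every probability measure which annihilates $\Gen C_c^\infty$ is stationary, by Echeverr\'ia's theorem \cite[Chapter 4, Theorem 9.17]{EK}. Since $F\geq m\sbar^2>0$, the diffusion is nondegenerate and has at most one stationary distribution. Thus $\pi'=\pi$.
\end{proof}

For linear residuals and $\alpha=1$, the density \eqref{eq_pi} is a multivariate Student $t$ density with $2m-3n$ degrees of freedom. The threshold in Corollary~\ref{cor_thresh} is exactly the condition for it to have finite variance. For nonlinear problems with many residuals, $\pi$ concentrates near the global minimum.

\begin{corollary}\label{cor_global}
In the setting of Theorem~\ref{thm_nonlin}, let $\alpha=1$, $n\geq2$ and $m\geq2n$. Suppose that $L_1\|\bx-\bx^*\|^2\leq f(\bx)-f^*\leq L_2\|\bx-\bx^*\|^2$ for all $\bx$, with $L_1>0$. Then for every $\varepsilon>0$,
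\begin{equation}
\pi\big(f-f^*\geq\varepsilon F^*\big)\leq\left(\frac{2mL_2}{nL_1}\right)^{n/2}(1+\varepsilon)^{-(m-2n)}.
\end{equation}
\end{corollary}

\begin{proof}
Let $Z:=\int_{\R^n}e^{-\|\by\|^2}\mathrm{d}\by$. The integral of $(F/F^*)^{-(m-n)}$ over the given set is at most
\[ (1+\varepsilon)^{-(m-2n)}\int\Big(1+\frac{L_1\|\by\|^2}{F^*}\Big)^{-n}\mathrm{d}\by=(1+\varepsilon)^{-(m-2n)}\,Z\Big(\frac{F^*}{L_1}\Big)^{n/2}\frac{\Gamma(n/2)}{\Gamma(n)}. \]
Its integral over $\R^n$ is at least $\int\exp(-mL_2\|\by\|^2/F^*)\,\mathrm{d}\by=Z(F^*/(mL_2))^{n/2}$. Lastly, $\Gamma(n)/\Gamma(n/2)\geq(n/2)^{n/2}$, by Jensen's inequality for a Gamma variable with shape $n/2$.
\end{proof}

The hypotheses allow any number of local minima. When $m$ is large compared with $n\log(mL_2/(nL_1))$, the error under $\pi$ is $\bigO((n/m)F^*\log(mL_2/(nL_1)))$ with high probability. We make no claim about the time needed to reach stationarity.

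\section{Conclusion}\label{sec_conc}

We have shown that a restarted derivative-free Gauss-Newton iteration does not need accurate models. For linear residuals, stability at every radius is decided by the dimensions alone, and the worst-case long-run error is known to within a factor of 2 for every Jacobian. For nonlinear residuals, the noise-dominated iteration samples from an explicit negative power of the shifted objective.

Two extensions remain open. The first is to include an acceptance test and the partial resampling of soft restarts, both of which carry noise from one step to the next. The second is to treat multiplicative noise, which lacks the orthogonal invariance used in our proofs.

\appendix
\section{Proofs of the Moment Bounds}\label{sec_app}

Let $A:=D+G$, so that $Y=A^\dagger$, and define $V:=(A^\top A)^{-1}=YY^\top$ and $P:=I-AY$. The plan is to express the second moments of $Y$ through the first moments $a_i$, and then to control how the $a_i$ vary with $h_1,\ldots,h_n$.

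\subsection{Preliminaries}

Let $P^{(i)}$ be the projector onto the orthogonal complement of the columns of $A$ other than the $i$-th. It has rank $d+2$ and is independent of $A\bee_i$. We have $V_{ii}=\|P^{(i)}A\bee_i\|^{-2}$, so conditionally on the other columns,
\begin{equation}\label{eq_chi}
1/V_{ii}\ \text{ is noncentral }\chi^2_{d+2}\text{ with noncentrality }\|P^{(i)}D\bee_i\|^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem_basic}]
The squared norm of row $i$ of $Y$ is $V_{ii}$. By \eqref{eq_chi}, its mean is infinite if $d\leq0$. A noncentral $\chi^2$ variable is stochastically larger than a central one, which gives the uniform moment bound. For $d\geq1$, second moments are therefore continuous in $D$, by uniform integrability. Differentiating the Gaussian density shows that $\E Y$ is smooth in $D$, with $\partial\,\E Y_{ij}/\partial D_{st}=\E[Y_{ij}G_{st}]$.

At $D=0$, the law of $A$ is invariant under sign changes and permutations of its rows and columns. With $YG=I$ and $\E V_{ii}=1/d$, this gives $\E Y=0$, $\E[Y_{ij}G_{st}]=\delta_{it}\delta_{js}/m$ and $\E[Y_{ij}Y_{kl}]=\delta_{ik}\delta_{jl}/(md)$.
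\end{proof}

From now on, $d\geq2$ and $D$ is diagonal with positive entries $\mu_i$. Writing $\partial_{st}:=\partial/\partial A_{st}$, we have
\begin{equation}\label{eq_der}
\partial_{st}Y_{ij}=-Y_{is}Y_{tj}+V_{it}P_{sj},\quad
\partial_{st}V_{ij}=-Y_{is}V_{tj}-Y_{js}V_{ti},\quad
\partial_{st}P_{ij}=-P_{is}Y_{tj}-P_{js}Y_{ti}.
\end{equation}
We use Stein's lemma \cite{Stein} in the form
\begin{equation}\label{eq_stein}
\frac{\partial}{\partial D_{st}}\E\Psi(A)=\E[G_{st}\Psi(A)]=\E[\partial_{st}\Psi(A)].
\end{equation}
Each $\Psi$ below is a polynomial in the entries of $P$ and $Y$, of degree at most two in $Y$. It is smooth on almost every line parallel to a coordinate axis, because the rank-deficient matrices have codimension $d+2$. Its derivatives are $\bigO(1+\|Y\|^3)$, hence integrable by Lemma~\ref{lem_basic}. So \eqref{eq_stein} applies.

For $i,t\leq n$, we have $(YG)_{it}=\delta_{it}-\mu_tY_{it}$, and \eqref{eq_der} gives $\sum_s\partial_{st}Y_{is}=dV_{it}$. Apply \eqref{eq_stein} to $Y_{is}$ and to $Y_{is}Y_{kl}$, sum over $s$, and use $YP=0$. This gives
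\begin{align}
1-a_i&=d\,\E V_{ii},\label{eq_S1}\\
\E\big[(\delta_{it}-\mu_tY_{it})Y_{kl}\big]&=\E\big[dV_{it}Y_{kl}-V_{ik}Y_{tl}\big].\label{eq_S2}
\end{align}

\subsection{Rows with Zero Mean}

We need the following result of \cite{Mono}. We recall the coupling argument for completeness.

\begin{lemma}[\cite{Mono}]\label{lem_mono}
Let $B$ be an $m'\times n'$ matrix, $m'>n'$, with independent Gaussian entries of unit variance. Let $\Phi$ be a bounded, continuous, coordinatewise nondecreasing function of its ordered singular values. Then $\E\Phi$ is nondecreasing in each singular value of $\E B$.
\end{lemma}

\begin{proof}
By continuity, it suffices to compare means whose singular values are positive and distinct. Realize $B$ as a matrix Brownian motion at time 1, started from $\E B$. By \cite{Bru}, its singular values stay in the open convex set $\{s_1>\cdots>s_{n'}>0\}$ and satisfy
\[ \mathrm{d}s_k=\mathrm{d}W_k+\Big(\frac{m'-n'}{2s_k}+\sum_{l\neq k}\frac{s_k}{s_k^2-s_l^2}\Big)\mathrm{d}t, \]
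with independent Brownian motions $W_k$. The drift is smooth on this set, and its Jacobian has nonnegative off-diagonal entries. Drive two solutions by the same $W$. Their difference solves a linear differential equation whose matrix is continuous in time and has nonnegative off-diagonal entries. If the difference starts in the nonnegative orthant, it therefore stays there.
\end{proof}

Suppose that such a matrix has $m'\geq n'+2$, and that its row $j$ has mean zero. The Sherman-Morrison formula and the rotational invariance of that row give
\begin{equation}\label{eq_lev}
(I-BB^\dagger)_{jj}\overset{\text{law}}{=}\Big(1+\sum_kg_k^2/s_k^2\Big)^{-1}.
\end{equation}
Here the $s_k$ are the singular values of $B$ with row $j$ removed, and the $g_k$ are standard Gaussians, independent of each other and of the $s_k$. By Lemma~\ref{lem_mono}, the quantity \eqref{eq_lev} is stochastically nondecreasing in the singular values of $\E B$.

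\begin{lemma}\label{lem_row}
For $i\leq n<j$ and $k\in\{0,1\}$, we have $d\,\E[P_{jj}^kY_{ij}^2]\leq\E[P_{jj}^kY_{ij}G_{ji}]$.
\end{lemma}

\begin{proof}
Write $w=P_{jj}$ and $y=Y_{ij}$. Apply \eqref{eq_stein} to $w^ky$ with the entry $G_{ji}$. Then apply it to $w^kyP_{js}$ with the entry $G_{si}$, and sum over $s$. Using \eqref{eq_der}, $YP=0$ and $\operatorname{tr}P=d+1$, we get
\begin{align*}
\E[w^ky\,G_{ji}]&=\E\big[w^{k+1}V_{ii}-(2k+1)w^ky^2\big],\\
\E[w^ky\,(PG)_{ji}]&=\E\big[w^{k+1}V_{ii}-(2k+d+1)w^ky^2\big].
\end{align*}
The two lines differ by $d\,\E[w^ky^2]$, so it suffices to show that the second is nonnegative. Since $PA=0$, we have $(PG)_{ji}=-\mu_iP_{ji}$. Also $\partial_{ii}w=-2P_{ji}y$. The second line thus equals
\[ \frac{\mu_i}{2}\,\E[w^k\,\partial_{ii}w]=\frac{\mu_i}{2(k+1)}\,\frac{\partial}{\partial\mu_i}\E w^{k+1}, \]
which is nonnegative by the monotonicity of \eqref{eq_lev}.
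\end{proof}

\begin{lemma}\label{lem_w}
The variable $w_i:=P^{(i)}_{ii}$ does not depend on $h_i$, and is stochastically nondecreasing in $h_j$ for $j\neq i$. Moreover, $\E w_i^2\leq C\,(\E w_i)^2$.
\end{lemma}

\begin{proof}
If $n=1$, then $w_i=1$. Otherwise, let $B$ be $A$ with column $i$ removed. Row $i$ of $B$ has mean zero, so the first claims follow from \eqref{eq_lev}. Comparison with the case $\E B=0$, in which $P^{(i)}$ is a uniformly random projector, gives $\E w_i\geq(d+2)/m$.

By \eqref{eq_der}, the gradient of $w_i$ with respect to $B$ has squared Frobenius norm $4w_i\|B^\dagger\bee_i\|^2$. After reordering its rows, $B$ satisfies the hypotheses of Lemma~\ref{lem_row}, with $d+1$ in place of $d$. Take $k=1$, sum over the columns, and use $(BB^\dagger)_{ii}=1-w_i$. With the Gaussian Poincar\'e inequality, this gives
\[ \E w_i^2-(\E w_i)^2\leq4\,\E\big[w_i\|B^\dagger\bee_i\|^2\big]\leq\frac{4}{d+1}\,\E[w_i(1-w_i)]. \]
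Rearranging, and using $m=(n-1)+(d+2)$,
\[ \frac{\E w_i^2}{(\E w_i)^2}\leq\frac{d+1+4/\E w_i}{d+5}\leq\frac{d+1+4m/(d+2)}{d+5}=C.\qedhere \]
\end{proof}

\subsection{First Moments}

\begin{lemma}\label{lem_first}
We have $0<b_i\leq1/(d+2)$, and $a_i$ is nondecreasing in each of $h_1,\ldots,h_n$. Moreover,
\begin{equation}\label{eq_slope}
c\leq\frac{\partial}{\partial h_i}\Big(\frac{1}{b_i}\Big)\leq C.
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\geq0$, let $K$ be Poisson with mean $\lambda/2$, and define
\begin{equation}\label{eq_phi}
\varphi(\lambda):=\E\frac{1}{d+2+2K}=\frac12\int_0^1(1-s)^{d/2}e^{-\lambda s/2}\,\mathrm{d}s.
\end{equation}
The function $\varphi$ is decreasing, and $\lambda\varphi(\lambda)=\E[2K/(d+2K)]$ is increasing. A noncentral $\chi^2_{d+2}$ variable with noncentrality $\lambda$ is distributed as $\chi^2_{d+2+2K}$, so its reciprocal has mean $\E[1/(d+2K)]=(1-\lambda\varphi(\lambda))/d$. The noncentrality in \eqref{eq_chi} is $h_iw_i$. Hence \eqref{eq_S1} gives
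\begin{equation}\label{eq_b}
a_i=\E[h_iw_i\,\varphi(h_iw_i)],\qquad b_i=\E[w_i\,\varphi(h_iw_i)].
\end{equation}
With Lemma~\ref{lem_w}, this proves the first two claims.

Next we show that
\begin{equation}\label{eq_phi2}
c\,\varphi^2\leq-\varphi'\leq\varphi^2.
\end{equation}
Differentiating the Poisson series gives $-\varphi'=\E[(d+2+2K)^{-1}(d+4+2K)^{-1}]$. This is at least $c\,\E[(d+2+2K)^{-2}]\geq c\varphi^2$. For the other inequality, use $(1-s)(1-t)\geq1-s-t$ in the square of \eqref{eq_phi}:
\[ \varphi^2\geq\frac14\iint_{s,t\geq0,\;s+t\leq1}(1-s-t)^{d/2}e^{-\lambda(s+t)/2}\,\mathrm{d}s\,\mathrm{d}t=\frac14\int_0^1s(1-s)^{d/2}e^{-\lambda s/2}\,\mathrm{d}s=-\varphi'. \]

Let $X:=w_i\varphi(h_iw_i)/b_i$, which has mean 1. By \eqref{eq_b} and \eqref{eq_phi2}, the derivative in \eqref{eq_slope} lies between $c\,\E X^2$ and $\E X^2$. The lower bound follows from $\E X^2\geq1$. For the upper bound, let $X':=w_i/\E w_i$. As a function of $w_i$, the difference $X'-X$ changes sign at most once, from negative to positive, because $\varphi$ is decreasing. It has mean zero, and $X'+X$ is increasing in $w_i$. Therefore $\E[(X'-X)(X'+X)]\geq0$, and $\E X^2\leq\E(X')^2\leq C$ by Lemma~\ref{lem_w}.
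\end{proof}

\subsection{Second Moments}

When $h_1,\ldots,h_n$ are distinct, define
\[ \ell_{ij}:=\frac{a_i-a_j}{h_i-h_j},\qquad i\leq n,\quad j\leq m,\quad j\neq i. \]
Note that $\ell_{ij}=b_i$ for $j>n$.

\begin{lemma}\label{lem_second}
For $i\leq n$,
\begin{equation}\label{eq_qii}
q_{ii}=b_i-\frac{d-1}{d}\,\frac{\partial a_i}{\partial h_i}.
\end{equation}
If $h_1,\ldots,h_n$ are distinct and $j\neq i$, then
\begin{align}
\E[Y_{ij}G_{ji}]&=\ell_{ij} &&\text{for }j\leq m,\label{eq_W1}\\
q_{ij}&=\frac{\ell_{ij}}{d}-\frac{d+1}{d}\,\frac{\partial a_i}{\partial h_j} &&\text{for }j\leq n.\label{eq_qij}
\end{align}
\end{lemma}

\begin{proof}
Differentiate \eqref{eq_S1} in $\mu_j$, using $\partial_{jj}V_{ii}=-2Y_{ij}V_{ij}$. For all $i,j\leq n$, this gives
\begin{equation}\label{eq_VY}
\E[V_{ij}Y_{ij}]=\frac{\mu_j}{d}\,\frac{\partial a_i}{\partial h_j}.
\end{equation}
With $t=k=l=i$, equation \eqref{eq_S2} reads $\mu_ib_i-\mu_iq_{ii}=(d-1)\E[V_{ii}Y_{ii}]$, which is \eqref{eq_qii}.

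For the other identities, we use orthogonal invariance. Replacing $D$ by $O_1DO_2^\top$, with $O_1$ and $O_2$ orthogonal, replaces $\E Y$ by $O_2(\E Y)O_1^\top$ and $\E V$ by $O_2(\E V)O_2^\top$. Let $\Omega:=\bee_j\bee_i^\top-\bee_i\bee_j^\top$, of order $m$ or $n$ as needed, and take
\[ O_1(\theta)=\exp\Big(\frac{\theta\mu_i\Omega}{h_i-h_j}\Big),\qquad O_2(\theta)=\exp\Big(\frac{\theta\mu_j\Omega}{h_i-h_j}\Big), \]
with $O_2=I$ if $j>n$. The derivative of $O_1DO_2^\top$ at $\theta=0$ is $\bee_j\bee_i^\top$. By sign symmetry and \eqref{eq_S1}, $\E Y$ and $\E V$ are diagonal at $\theta=0$, with entries $a_k/\mu_k$ and $(1-a_k)/d$. Differentiating their $(i,j)$ entries in $\theta$ gives
\[ \frac{\partial\,\E Y_{ij}}{\partial D_{ji}}=\ell_{ij}\quad(j\leq m),\qquad\frac{\partial\,\E V_{ij}}{\partial D_{ji}}=-\frac{\mu_j\ell_{ij}}{d}\quad(j\leq n). \]
By \eqref{eq_stein}, the first of these is \eqref{eq_W1}. By \eqref{eq_der} and \eqref{eq_stein}, the second is
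\[ \E[V_{ii}Y_{jj}]+\E[V_{ij}Y_{ij}]=\mu_j\ell_{ij}/d. \]
With $t=l=j$ and $k=i$, equation \eqref{eq_S2} reads
\[ \E[V_{ii}Y_{jj}]-d\,\E[V_{ij}Y_{ij}]=\mu_jq_{ij}. \]
Subtracting and using \eqref{eq_VY} gives \eqref{eq_qij}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_key}]
For (b), let $\eta_i:=a_i\,\partial(1/b_i)/\partial h_i$. Since $a_i=h_ib_i$, we have $\partial a_i/\partial h_i=b_i(1-\eta_i)$. Lemma~\ref{lem_first} gives $0\leq\eta_i\leq\min(1,Ca_i)$, and \eqref{eq_qii} gives the formula for $q_{ii}$.

For (a) and (c), we may assume by continuity that the $h_i$ are distinct. We first show that
\begin{equation}\label{eq_ell}
\ell_{ij}\leq b_i(1-ca_j).
\end{equation}
This is an equality for $j>n$. For $j\leq n$, direct calculation gives
\begin{equation}\label{eq_quot}
1-\frac{\ell_{ij}}{b_i}=a_j\,\frac{1/b_i-1/b_j}{h_i-h_j}.
\end{equation}
The quotient on the right is symmetric in $i$ and $j$, so in bounding it we may assume $h_i>h_j$. Let $b(s;t)$ be the value of $b_i$ when $(h_i,h_j)$ is replaced by $(s,t)$ and the other parameters are fixed. By permutation symmetry, $b_j=b(h_j;h_i)$. Lemma~\ref{lem_first} shows that $b(s;t)$ is nondecreasing in $t$, so by \eqref{eq_slope},
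\[ \frac{1}{b_i}=\frac{1}{b(h_i;h_j)}\geq\frac{1}{b(h_i;h_i)}\geq\frac{1}{b(h_j;h_i)}+c\,(h_i-h_j). \]
The quotient in \eqref{eq_quot} is thus at least $c$, which proves \eqref{eq_ell}.

For $j\leq n$, part (c) now follows from \eqref{eq_qij} and \eqref{eq_ell}, because $\partial a_i/\partial h_j\geq0$. For $j>n$, it follows from \eqref{eq_W1} and Lemma~\ref{lem_row} with $k=0$.

For (a), note that $\E[Y_{ii}G_{ii}]=\partial(\mu_ib_i)/\partial\mu_i\leq b_i$, since $b_i$ is decreasing in $h_i$. With \eqref{eq_S1}, \eqref{eq_W1} and \eqref{eq_ell}, this gives
\[ 0<d\sum_{j=1}^mq_{ij}=1-a_i=\E(YG)_{ii}=\sum_{j=1}^m\E[Y_{ij}G_{ji}]\leq mb_i. \]
Hence $a_i<1$ and $\sum_jq_{ij}\leq mb_i/d$. Rearranging $1-a_i\leq ma_i/h_i$ gives $a_i\geq h_i/(h_i+m)$. The bound $a_i\leq h_i/(d+2)$ is part of Lemma~\ref{lem_first}.
\end{proof}

\end{document}
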